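# STRONGLY EXCESSIVE FUNCTIONS AND THE STABILITY OF QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We consider an open network of single-server stations at which jobs of several classes compete for service. Arrivals are Poisson and service times are exponential. The state $x$ lists the number of jobs in each class. At every decision epoch an action $u$ tells each nonempty station which class to serve, and a reward $r(x,u)$ is collected. The process ends when the network is empty. Maximizing the total expected reward leads to the equation

$$v(x)=\max_u\Big\{r(x,u)+\sum_{y\ne0}p^u(x,y)v(y)\Big\},\qquad x\neq 0. \tag{1.1}$$

There is no discounting, and natural rewards, such as holding costs, are unbounded. VAN NUNEN & WESSELS [16] solve equations of this kind by successive approximations with upper and lower bounds. Their central assumption is the existence of a *strongly excessive function*: one positive function $\mu$ which every action reduces in expectation by a fixed factor.

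Following VAN HEE & WESSELS [13], they interpret this assumption in terms of lifetimes. A function $\mu\ge1$ of this kind exists precisely when the lifetimes are exponentially bounded, and for this it suffices that the maximal expected lifetime is bounded ([16], lemma 5.1 and corollary 5.1). The latter criterion never applies to a network, since at most one job leaves per step. Two questions therefore arise. Which networks have a strongly excessive function? And is it enough that all expected lifetimes are finite?

The second question turns out to be an open problem in the stability theory of networks. RYBKO & STOLYAR [17] and DAI [4] showed how positive recurrence can be deduced from the stability of a deterministic fluid model. For a single service discipline the converse fails (BRAMSON [3]; see also DAI, HASENBEIN & VANDE VATE [6]). Partial converses such as that of DAI [5] require all fluid limits to behave badly.

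A converse has seemed more plausible for *global* stability, that is, stability under all non-idling disciplines. For two stations GAMARNIK & HASENBEIN [11] proved one for the weaker notion of rate stability. In their concluding section they ask whether global stability of the fluid model is equivalent to positive recurrence. They note that this is open even for two stations, the difficulty being the critical parameter values.

We answer these questions for exponential networks.

(a) For any number of stations, a strongly excessive function $\mu\geq 1$ exists if and only if the fluid model is globally stable. Equivalently, the busy period has an exponential moment under each stationary policy (theorem 4.1).

(b) For two stations, these properties already follow from positive recurrence of the finitely many static priority policies. Here the answer to the question in [11] is yes (theorem 5.1).

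(c) For three stations the answer is no. We give a re-entrant line with five classes which is positive recurrent under every non-idling policy, with all stationary moments finite, although its fluid model has a nonzero periodic solution (theorem 6.1).

So the exact stochastic counterpart of global fluid stability is strong excessiveness. Positive recurrence of all policies is strictly weaker, and three is the least number of stations for which the two differ. The positive results (a) and (b) are not claimed for general service distributions.

Section 2 describes the model and section 3 contains the tools. The three results are then proved in turn.

## 2. THE NETWORK AND ITS FLUID MODEL

The classes $1,\dots,d$ are partitioned into *stations*. Jobs of class $k$ arrive from outside at rate $\alpha_k\ge0$ and are served at rate $\nu_k>0$. We call $k$ an *entry class* if $\alpha_k>0$. After service a job of class $k$ joins class $l$ with probability $R_{kl}$, and leaves with probability $R_{k0}:=1-\sum_{l\ge1}R_{kl}$.

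States and rates are row vectors, and $|x|:=\sum_k|x_k|$. The unit vectors are $e_k$, and $e_0:=0$. We write $\mathbf 1$ for a vector of ones.

**ASSUMPTION 2.1.** The matrix $R=(R_{kl})_{k,l\ge1}$ satisfies $R^n\to0$, and all components of $\lambda:=\alpha(I-R)^{-1}$ are positive.

In words, every job eventually leaves and every class can be reached from outside.

An *action* in state $x\in\mathbb N^d$ is a vector $u\in\{0,1\}^d$ which selects exactly one nonempty class at each nonempty station, and no other classes. Thus service is preemptive and non-idling. The corresponding generator is

$$\mathcal L^u\varphi(x):=\sum_k\alpha_k[\varphi(x+e_k)-\varphi(x)]+\sum_k\nu_ku_k\sum_{l=0}^dR_{kl}[\varphi(x-e_k+e_l)-\varphi(x)].$$

As in LIPPMAN [14], we pass to discrete time by putting $P^u:=I+\Gamma^{-1}\mathcal L^u$ with $\Gamma:=\sum_k(\alpha_k+\nu_k)$. Except in section 6, the unit of time is chosen so that $\Gamma=1$.

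A *decision rule* $\pi$ may randomize and may use the whole past. A *policy* $f$ assigns one action to each state. The state at time $t$ is $X_t$, and the *lifetime* is $\tau:=\inf\{t:X_t=0\}$. We write $S:=\mathbb N^d\setminus\{0\}$, and $P(f)$ for the transition matrix of $f$ restricted to $S$.

**DEFINITION 2.1.**

(i) The network is *strongly excessive* if there are a function $\mu:S\to[1,\infty)$ and a number $\rho_*<1$ with $P(f)\mu\le\rho_*\mu$ for all policies $f$.

(ii) A policy $f$ is *positive recurrent* if $\mathbb E^f_{e_k}\tau<\infty$ for all entry classes $k$.

(iii) A policy $f$ is *geometrically recurrent* if there is a $z>1$, which may depend on $f$, with $\mathbb E^f_{e_k}z^\tau<\infty$ for all entry classes $k$.

The lower bound on $\mu$ ensures that bounded rewards have finite $\mu$-norm. Property (ii) says that the empty state has a finite mean return time.

The mean displacement per unit of time under $u$ is

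$$\Delta(u):=\alpha-\sum_k\nu_ku_k\,e_k(I-R).$$

**DEFINITION 2.2.** A *fluid path* is a Lipschitz function $q$, defined on an interval starting at $0$ and with values in $\mathbb R_+^d$, for which there is a measurable $u(t)\ge0$ such that, for almost all $t$ and every station $s$,

$$\dot q(t)=\Delta(u(t)),\qquad \sum_{k\in s}u_k(t)\le1,\qquad \sum_{k\in s}u_k(t)=1\ \text{ if }\ \sum_{k\in s}q_k(t)>0. \tag{2.1}$$

The fluid model is *globally stable* if there is a $T$ such that every fluid path has $q(t)=0$ whenever $t\ge T|q(0)|$.

**REMARK 2.1.** Suppose that $V\ge0$ has Lipschitz constant $L$, that $V(0)=0$, and that along every fluid path

$$\frac d{dt}V(q(t))\le-c<0\qquad\text{for almost all $t$ with }q(t)\ne0.$$

At almost all other times the derivative is zero. So a path spends a total time of at most $L|q(0)|/c$ away from the origin. In particular it cannot leave the origin once it is there. Hence the fluid model is globally stable.

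## 3. SOME PROPERTIES OF THE CONTROLLED NETWORK

Let $p$ be the smallest positive number among the $\alpha_k/\Gamma$ and the $\nu_kR_{kl}/\Gamma$ with $l\ge0$. The letters $c$ and $K$ denote positive constants which may change from line to line.

**LEMMA 3.1.**

(i) *Let $g:\mathbb N^d\to[0,\infty]$ satisfy $g\ge P^ug$ for all actions at the states $x,x+e_1,\dots,x+e_d$. Then*
$$p^dg(x)\le g(x+e_k)\le p^{-d}g(x)\qquad\text{for all }k.$$

(ii) *Under every decision rule, $\mathbb P_x(\tau\le d|x|)\ge p^{d|x|}$. Consequently the expected number of visits to a given finite set before time $\tau$ is bounded, uniformly in the rule and the starting state.*

**PROOF.** (i) One arrival and at most $d-1$ suitably chosen services lead from $x$ to $x+e_k$. At most $d$ services lead back. All intermediate states have the form $x+e_l$, and each transition has probability at least $p$ under some action.

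(ii) Let $n_k\le d$ be the least number of services which can take a job of class $k$ out of the network. In a nonempty state, every action lowers $\sum_kn_kx_k$ by one with probability at least $p$. This gives the inequality, and the last assertion follows by repeated trials. □

A fluid path may give effort to an empty class, which an action cannot do. The next lemma shows that straight fluid paths can nevertheless be followed.

**LEMMA 3.2.** *Let $q(t)=y+t\Delta(\bar u)$, $0\le t\le h$, be a fluid path with constant effort $\bar u$. There is a decision rule under which, for $X_0=\lfloor ny\rfloor$,*

$$\mathbb E\max_{t\le nh}|X_t-nq(t/n)|=O(\sqrt n).$$

**PROOF.** At every step, each station $s$ draws class $k\in s$ with probability $\bar u_k$, and no class with the remaining probability. If it has drawn a nonempty class, it serves that class. Otherwise it serves its first nonempty class, if there is one.

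Let $\hat u_k(x)$ be the resulting probability that $k$ is served in state $x$. Then $\hat u_k(x)\ge\bar u_k$ whenever $x_k>0$. Put

$$D_k(t):=\nu_k\sum_{i<t}\big(\hat u_k(X_i)-\bar u_k\big).$$

We have

$$X_t=nq(t/n)+M_t-D(t)+D(t)R, \tag{3.1}$$

where $M$ is a martingale with bounded increments and $|M_0|\le d$. Taking maxima over $t\le nh$, define

$$m:=1+\max|M_t|,\qquad b_k:=\max(-D_k(t)),\qquad b'_k:=\max D_k(t).$$

Doob's inequality gives $\mathbb Em=O(\sqrt n)$. By (3.1) it suffices to prove that $|b|+|b'|\le Km$.

The sequence $D_k$ starts at zero. It can decrease only from a time at which class $k$ is empty, and then by at most one. At such a time (3.1) and $q_k\ge0$ give $D_k\ge-(m-1)-(bR)_k$. Hence $b\le m\mathbf 1+bR$. Iterating this inequality yields $b\le m\mathbf 1(I-R)^{-1}$.

For the upper bound, consider a station $s$. If $\sum_{k\in s}\bar u_k=1$, then $\sum_{k\in s}D_k/\nu_k\le0$. The bound on $b$ then gives $b'_k\le Km$ for $k\in s$. If $\sum_{k\in s}\bar u_k<1$, then $q_k\equiv0$ for $k\in s$. Since $X_t\ge0$, equation (3.1) gives $b'_k\le m+(b'R)_k$. Together these show that $b'\le Km\mathbf 1+b'R$, and we iterate once more. □

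A general fluid path may change its set of empty classes infinitely often. A Lipschitz test function allows us to work with its tangents only.

**LEMMA 3.3.** *Let $V:\mathbb N^d\to[0,\infty)$ be Lipschitz, and suppose that $P^uV\le V-c$ for all actions at all states outside a finite set $S_0$. Then the fluid model is globally stable.*

**PROOF.** By the Arzelà–Ascoli argument, $V(\lfloor ny\rfloor)/n$ converges locally uniformly along a subsequence. The limit $\bar V(y)$ is nonnegative and Lipschitz, and $\bar V(0)=0$.

First let $q$ be a straight path as in lemma 3.2 which avoids the origin. Use the rule of that lemma, and let $\sigma$ be the minimum of $\lfloor nh\rfloor$ and the entrance time of $S_0$. Then

$$\mathbb EV(X_\sigma)\le V(X_0)-c\,\mathbb E\sigma .$$

By lemma 3.2 the bounded variables $\sigma/n$ and $X_\sigma/n$ tend in probability to $h$ and $q(h)$. Therefore

$$\bar V(y+h\Delta(\bar u))\le\bar V(y)-ch. \tag{3.2}$$

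Now let $q$ be any fluid path. For almost every $t$, both $q$ and $\bar V\circ q$ are differentiable at $t$ and (2.1) holds. At such a time, $q_k(t)=0$ implies $\dot q_k(t)=0$, because $q_k\ge0$. Hence a short segment of the tangent $h\mapsto q(t)+h\dot q(t)$ has the same positive coordinates as $q(t)$. It is thus a fluid path with constant effort $u(t)$.

If $q(t)\neq0$, then (3.2) applies to this segment. Since $\bar V$ is Lipschitz,

$$\bar V(q(t+h))\le\bar V(q(t))-ch+o(h).$$

Remark 2.1 completes the proof. □

## 4. STRONG EXCESSIVENESS AND SUCCESSIVE APPROXIMATIONS

**THEOREM 4.1.** *For any number of stations the following assertions are equivalent.*

1) *The fluid model is globally stable.*
2) *The network is strongly excessive.*
3) *There is a nonnegative Lipschitz function $\ell$ on $S$ with $\ell\ge\mathbf 1+P(f)\ell$ for all $f$.*
4) *Every policy is geometrically recurrent.*

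*If they hold, $\mu$ can be chosen with $\mu(x)\ge z^{|x|}$ for some $z>1$.*

The implication from 1 to 2 is an exponential form of the usual fluid argument; compare DAI [4], DAI & MEYN [7] and DOWN & MEYN [10]. The new part is the necessity of 1.

**PROOF.** *1 ⇒ 2.* Take $T$ in definition 2.2 to be a positive integer. Let the chain continue after time $\tau$, and write

$$X_t=X_0+\sum_{i<t}\Delta(u(i))+M_t,$$

where $u(i)$ is the action at time $i$. Then $M$ is a martingale with bounded increments.

There are $\varepsilon>0$ and $n_0$ such that every trajectory with $|X_0|=n\ge n_0$ and $\max_{t\le Tn}|M_t|\le\varepsilon n$ satisfies $|X_{Tn}|\le n/2$. Indeed, otherwise there are violating trajectories with $n\to\infty$ and $\varepsilon\to0$. After scaling time and space by $n$, these trajectories and their cumulative efforts converge uniformly along a subsequence. A station which is nonempty in the limit at time $t$ is eventually busy throughout a neighbourhood of $t$. So the limit is a fluid path with $|q(0)|=1$ and $|q(T)|\ge\frac12$, a contradiction.

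By Azuma's inequality, the condition on $M$ fails with probability at most $2de^{-cn}$ under any rule. Always $|X_{Tn}|\le(T+1)n$. With $\theta:=c/(T+1)$, and after enlarging $n_0$, we obtain

$$\mathbb E_x^\pi e^{\theta|X_{Tn}|}\le e^{\theta n/2}+2d\le e^{3\theta n/4}\qquad(|x|=n\ge n_0). \tag{4.1}$$

Put $b:=p^{-dn_0}e^{\theta(d+1)n_0}$. Let $w(0):=1$, and $w(x):=e^{\theta|x|}+b$ for $x\in S$. Define

$$\big(N(x),\tilde w(x)\big):=\begin{cases}\big(T|x|,\ e^{3\theta|x|/4}+b\big)&\text{if }|x|\ge n_0,\\ \big(dn_0,\ b\big)&\text{if }0<|x|<n_0.\end{cases}$$

Then $\mathbb E^\pi_xw(X_{N(x)\wedge\tau})\le\tilde w(x)$. This follows from (4.1) in the first case and from lemma 3.1(ii) in the second.

The number $N(x)^{-1}\log(w(x)/\tilde w(x))$ is positive, depends only on $|x|$, and tends to $\theta/(4T)$. It is therefore at least $\log z$ for some $z>1$. Thus

$$z^{N(x)}\,\mathbb E_x^\pi w(X_{N(x)\wedge\tau})\le w(x).$$

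Applying this to consecutive blocks of time and using $w\ge1$, we find $\mathbb E^\pi_xz^\tau\le w(x)$. So $\mu(x):=\sup_\pi\mathbb E_x^\pi z^\tau$ is finite. Conditioning on the first step gives $zP(f)\mu\le\mu$, and $\tau\ge|x|$ gives $\mu(x)\ge z^{|x|}$.

*2 ⇒ 3.* By lemma 3.1(i), $\log\mu$ is Lipschitz on $S$. Put $\ell:=K+\log\mu/\log(1/\rho_*)$. At states from which $0$ cannot be reached in one step, Jensen's inequality gives $P(f)\ell\le\ell-1$. At the finitely many remaining states the row sum of $P(f)$ is at most $1-p$, so the same inequality holds there if $K$ is large.

*3 ⇒ 1.* This is lemma 3.3.

*2 ⇒ 4.* We have $\mathbb P_x^f(\tau>n)\le\rho_*^n\mu(x)$.

*4 ⇒ 1.* Suppose that the fluid model is not globally stable, and fix an entry class $k$. We construct a policy $f$ with $\mathbb E^f_{e_k}z^\tau=\infty$ for all $z>1$.

Fix an integer $m\ge0$ and a number $z>1$. Let $\tau_m$ be the first time at which $|X_t|\le m$, and put $g(x):=\sup_\pi\mathbb E_x^\pi z^{\tau_m}$. Then $g\ge zP^ug$ on $\{|x|>m\}$. If $g$ were finite at one point of this set, lemma 3.1(i) would make $\log g$ finite and Lipschitz everywhere. By Jensen's inequality and lemma 3.3, the fluid model would then be globally stable. So $g$ is infinite at $x^m:=(m+1)e_k$.

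Let $\sigma$ be the exit time from the finite layer $\Lambda:=\{m<|x|\le m'\}$, where $m'\ge m+2$. As $m'\to\infty$ we have $\sigma\uparrow\tau_m$. For any given $H$ we may therefore choose $m'$ such that

$$\sup_\pi\mathbb E^\pi_{x^m}z^\sigma>H.$$

We claim that a policy also exceeds $H$. Let $z_*$ be the reciprocal of the largest spectral radius of the matrices $P(f)$ restricted to $\Lambda$. By lemma 3.1(ii), $z_*>1$. For $1<\zeta<z_*$ all the restricted matrices $\zeta P(f)$ are transient. By VEINOTT [18], one policy then maximizes

$$\mathbb E^\pi_x\zeta^\sigma=1+(\zeta-1)\sum_{t\geq 0}\zeta^t\,\mathbb P_x^\pi(\sigma>t)$$

simultaneously for all $x\in\Lambda$. If $z<z_*$, the claim follows. If $z\ge z_*$, let $\zeta\uparrow z_*$. The maximal value tends to infinity at some state of $\Lambda$. Since $\Lambda$ is connected by unit steps, lemma 3.1(i) shows that it does so at $x^m$. As $\zeta\le z$, the claim follows again.

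Now start with $m_1:=0$. At stage $j$, apply this construction with $m=m_j$, $z=1+1/j$ and $H=j\alpha_k^{-m_j}$, and put $m_{j+1}:=m'$. The layers are disjoint, so their policies combine into one policy $f$. From $e_k$, a run of $m_j$ arrivals leads to $x^{m_j}$, and this run has probability $\alpha_k^{m_j}$. Hence $\mathbb E^f_{e_k}(1+1/j)^\tau\ge j$ for all $j$, as required. □

Let $U$ denote the operator on the right of (1.1), and let $\|v\|:=\sup_x|v(x)|/\mu(x)$.

**COROLLARY 4.1.** *If the fluid model is globally stable, then a single $\mu$ serves for all rewards of polynomial growth. For each of them, $U$ is a contraction whose fixed point $v^*$ is the optimal value. If $\|v_0\|<\infty$ and $v_n:=U^nv_0$, then*

$$|v^*-v_n|\le\frac{\rho_*}{1-\rho_*}\|v_n-v_{n-1}\|\,\mu .$$

*If the fluid model is not globally stable, then even pointwise geometric convergence to the optimal value fails, already for $r=0$ and $v_0=\mathbf 1$.*

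**PROOF.** Since $\mu(x)\ge z^{|x|}$, a reward of polynomial growth is bounded by a multiple of $\mu$. So the results in sections 3 and 4 of [16] apply. For the second part, note that $U^n\mathbf 1(e_k)\ge\mathbb P^f_{e_k}(\tau>n)$ for the policy $f$ just constructed. □

**REMARK 4.1.** The theorem concerns the family of all policies. For one fixed policy, stability of its fluid limits need not give geometric recurrence; see GAMARNIK & MEYN [12].

## 5. ANALYSIS OF NETWORKS WITH TWO STATIONS

A *static priority policy* fixes an order of the classes at each station and always serves the first nonempty one.

**THEOREM 5.1.** *For a network with two stations, the assertions of theorem 4.1 hold if and only if every static priority policy is positive recurrent. In particular, finite expected lifetimes imply strong excessiveness.*

We use a maximum of two linear functions, one for each station. Such test functions go back to BOTVICH & ZAMYATIN [2] and DAI & WEISS [9]. BERTSIMAS, GAMARNIK & TSITSIKLIS [1] showed that piecewise linear functions characterize global stability of fluid models with two stations. For deterministic routes, DAI & VANDE VATE [8] gave explicit conditions and showed that priority disciplines determine the fluid stability region. The new step is to choose the coefficients so that, when the test fails, the same function is a submartingale for the stochastic network. This covers the critical case too.

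**PROOF.** Only the "if" part needs an argument. Call the stations $A$ and $B$. For $\theta\in[0,1]$ put $\theta_A:=\theta$ and $\theta_B:=1-\theta$. Consider the following equations for a column vector $h$:

$$h_k=\begin{cases}\max\{0,\ (Rh)_k+\theta_A/\nu_k\}&\text{for }k\in A,\\ \min\{0,\ (Rh)_k-\theta_B/\nu_k\}&\text{for }k\in B.\end{cases} \tag{5.1}$$

The positive column vector $\xi:=(I-R)^{-1}\mathbf 1$ satisfies $R\xi=\xi-\mathbf 1$. Hence the right-hand side of (5.1) is a contraction in the supremum norm with weight $\xi$, uniformly in $\theta$. So there is a unique solution, and it depends continuously on $\theta$.

Put $w_k:=h_k-(Rh)_k$ for $k\in A$, and $w_k:=(Rh)_k-h_k$ for $k\in B$. For a class $k$ at station $s$, (5.1) gives

$$\nu_kw_k\ge\theta_s,\qquad\text{with equality if }h_k\ne0. \tag{5.2}$$

Define

$$Z(x):=x(I-R)^{-1},\qquad G_s(x):=\sum_{k\in s}w_kZ_k(x),\qquad V:=\max\{G_A,G_B\},$$

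and let $J_s:=G_s(\alpha)=\sum_{k\in s}w_k\lambda_k$. The linear functions $G_s$ have nonnegative coefficients. Since $Z_k(\Delta(u))=\lambda_k-\nu_ku_k$, their drifts are

$$G_s(\Delta(u))=J_s-\sum_{k\in s}\nu_kw_ku_k. \tag{5.3}$$

In particular, a service at one station has mean effect zero on the function of the other station.

By the definition of $w$,

$$G_A(x)-G_B(x)=x(I-R)^{-1}(I-R)h=\sum_kx_kh_k.$$

As $h\ge0$ on $A$ and $h\le0$ on $B$, we obtain the following property.

(∗) *If $G_s(x)$ is strictly the larger of the two functions, then station $s$ contains a class $k$ with $x_k>0$ and $h_k\ne0$.*

The sets $E_s:=\{\theta\in[0,1]:J_s\ge\theta_s\}$ are closed, with $0\in E_A$ and $1\in E_B$. Since $[0,1]$ is connected, either they intersect or some $\theta$ belongs to neither.

*Case 1: $\theta\in E_A\cap E_B$.* Take a static priority policy in which the classes with $h_k\ne0$ precede the others. We claim that $\mathcal L^uV\ge0$ in every state under this policy.

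If $G_s(x)$ is strictly the larger function, then by (∗) station $s$ serves a class with $h_k\ne0$. By (5.2) and (5.3),

$$\mathcal L^uV(x)\ge\mathcal L^uG_s(x)=J_s-\theta_s\ge0.$$

If $G_A(x)=G_B(x)$, we treat the events separately. Arrivals do not lower $V$. For a service at $A$, the increment of $V$ is at least that of $G_B$, which has mean zero. For a service at $B$ we compare with $G_A$ in the same way. This proves the claim.

Thus $V(X_t)$ is a submartingale with bounded increments. Since $J_A+J_B\ge1$, some entry class $k$ has $V(e_k)>0$. If $\mathbb E_{e_k}\tau$ were finite, optional stopping would give

$$0=\mathbb E_{e_k}V(X_\tau)\ge V(e_k)>0.$$

So this priority policy is not positive recurrent, and the hypothesis excludes case 1.

*Case 2: $J_A<\theta_A$ and $J_B<\theta_B$.* Let $q$ be a fluid path. Consider a time at which $q\ne0$, both $q$ and $V\circ q$ are differentiable, and (2.1) holds. Some nonempty station $s$ has $G_s(q)=V(q)$. This follows from (∗) if the two functions differ, and is obvious if they are equal. The nonnegative function $V\circ q-G_s\circ q$ vanishes at this time, so its derivative is zero. By (5.2) and (5.3),

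$$\frac d{dt}V(q)=\frac d{dt}G_s(q)\le J_s-\theta_s<0.$$

By remark 2.1 the fluid model is globally stable. □

**REMARK 5.1.** For one station the same conclusion is elementary. The workload $\sum_kZ_k/\nu_k$ has the same drift in all nonempty states and under all actions. If this drift is negative, assertion 3 holds. Otherwise the workload is a submartingale, and no policy is positive recurrent.

## 6. A NETWORK WITH THREE STATIONS

Jobs arrive at rate $1$, pass through the classes $1,2,3,4,5$ in this order, and leave. The stations and service rates are

$$A=\{1,5\},\qquad B=\{3,4\},\qquad C=\{2\},\qquad \nu=(6,2,2,6,2). \tag{6.1}$$

The loads of $A$, $B$ and $C$ are $\frac23$, $\frac23$ and $\frac12$. The route is that of LU & KUMAR [15], with the extra station $C$ inserted.

**THEOREM 6.1.** *The network (6.1) has the following properties.*

(i) *For every $j\ge0$ there is a constant $K_j$ such that*

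$$\sup_\pi\mathbb E_x^\pi\sum_{t<\tau}|X_t|^j\le K_j|x|^{j+3/2}\qquad\text{for all }x\in S.$$

*In particular every policy is positive recurrent, and its stationary distribution has finite moments of all orders.*

(ii) *The fluid model has a nonzero periodic solution. Hence it is not globally stable, and the network is not strongly excessive.*

**PROOF OF (ii).** Start at $(15,0,0,0,0)$ and use the following efforts in succession.

| effort $u$ | velocity $\Delta(u)$ | duration | end point |
|---|---|---|---|
| $(1,1,1,0,0)$ | $(-5,4,0,2,0)$ | $3$ | $(0,12,0,6,0)$ |
| $(\frac16,1,1,0,0)$ | $(0,-1,0,2,0)$ | $12$ | $(0,0,0,30,0)$ |
| $(0,0,0,1,1)$ | $(1,0,0,-6,4)$ | $5$ | $(5,0,0,0,20)$ |
| $(0,0,0,0,1)$ | $(1,0,0,0,-2)$ | $10$ | $(15,0,0,0,0)$ |

On each segment, every station which is not fully busy is empty. So this is a fluid path of period $30$. Theorem 4.1 gives the rest. □

The idea behind (i) is as follows. On the first two segments, station $B$ holds back class 4 by devoting itself to class 3, which is fed exactly as fast as it is served. In the stochastic network with $n$ jobs, such a queue is empty for a time of order $\sqrt n$. During that time $B$ is forced to release jobs of class 4, and this weakens the oscillation. The next two lemmas show that no decision rule can avoid the loss.

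We write $N:=|x|$ and $Z_k:=x_1+\dots+x_k$. An arrival raises every $Z_k$ by one. A service of class $k$ lowers $Z_k$ by one and leaves the others unchanged. Let

$$\chi:=\begin{cases}1&\text{if }u_2=1\text{ and }u_3=0,\\0&\text{otherwise.}\end{cases}$$

All estimates below refer to $N\to\infty$ and are uniform in the state and the action. We abbreviate $\mathcal L^u$ to $\mathcal L$.

**LEMMA 6.1.** *There is a function $V$ with bounded increments such that $2N\le V=O(N)$ and*

$$\mathcal LV\le-\chi+O(N^{-3/4}).$$

**PROOF.** Put

$$G_A:=Z_1+Z_2+2Z_5,\qquad G_B:=2Z_3+Z_4+Z_5,\qquad G_C:=3Z_2+Z_5.$$

Since $\mathcal LZ_k=1-\nu_ku_k$, we always have $\mathcal LG_s\le4$. If the station in question is nonempty, then

$$\mathcal LG_A=-2(u_1+u_2),\qquad\mathcal LG_B=-2(u_4+u_5),\qquad\mathcal LG_C\le-2.$$

Set $\eta_A:=0$ if $A$ is nonempty and $u_1=u_2=0$. Set $\eta_B:=0$ if $B$ is nonempty and $u_4=u_5=0$. In all other cases, and always for $s=C$, set $\eta_s:=1$. Then

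$$\mathcal LG_s\le-2\eta_s+6\cdot 1_{\{s\text{ is empty}\}}. \tag{6.2}$$

If $\eta_A=0$, then $u_5=1$ and so $\eta_B=1$. Thus *at most one $\eta_s$ vanishes*. If $\chi=1$, then $u_2=1$, while $B$ either is empty or serves class 4. Thus *$\eta_s\ge\chi$ for all $s$*.

Next we perturb the $G_s$, so that the function of an empty station lies well below the largest one. With $\delta:=(1+N)^{-3/4}$, define

$$\tilde G_A:=G_A+3\delta x_1,\qquad\tilde G_B:=G_B+\delta N,\qquad\tilde G_C:=G_C+2\delta N.$$

In one transition each added term changes by $O(N^{-3/4})$. Direct substitution gives

$$\begin{aligned}
A\text{ empty:}&\qquad\tilde G_B-\tilde G_A=\delta N+x_2+2x_3,\\
B\text{ empty:}&\qquad\tilde G_C-\tilde G_B=\delta N,\\
C\text{ empty:}&\qquad\tilde G_A-\tilde G_C=\delta N+(1-3\delta)(N-x_1).
\end{aligned}$$

For large $N$ each of these differences is at least $\delta N$.

Let $\gamma:=1/126$ and define

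$$V:=\gamma^{-1}\log\sum_se^{\gamma\tilde G_s},\qquad\omega_s:=e^{\gamma(\tilde G_s-V)}.$$

Then $V$ has bounded increments, and $2N\le G_A\le V=O(N)$. The weights $\omega_s$ sum to one. For an empty station,

$$\omega_s\le e^{-\gamma\delta N}=O(N^{-3/4}). \tag{6.3}$$

Consider a transition which changes $G_s$ by $a_s$, and let $\bar a:=\sum_s\omega_sa_s$. Up to $O(N^{-3/4})$, it changes $V$ by

$$\gamma^{-1}\log\sum_s\omega_se^{\gamma a_s}\ \le\ \bar a+\gamma\sum_s\omega_s(a_s-\bar a)^2\ =\ \bar a+\gamma\sum_{s<s'}\omega_s\omega_{s'}(a_s-a_{s'})^2.$$

Here we used $e^t\le1+t+t^2$ for $t\le1$. For an arrival all $a_s$ equal $4$. For a service they lie in $[-3,0]$, and the total service rate is at most $14$. Since $14\cdot9\cdot\gamma=1$,

$$\mathcal LV\le\sum_s\omega_s\mathcal LG_s+\sum_{s<s'}\omega_s\omega_{s'}+O(N^{-3/4}).$$

Every pair of stations contains one with $\eta_s=1$, so the second sum is at most $\sum_s\omega_s\eta_s$. With (6.2) and (6.3) we conclude that

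$$\mathcal LV\le-\sum_s\omega_s\eta_s+O(N^{-3/4})\le-\chi+O(N^{-3/4}).\qquad\square$$

The next lemma converts the loss at the steps with $\chi=1$ into a loss at every step.

**LEMMA 6.2.** *Let $W:=3Z_3+Z_4$ and*

$$F:=10V^2-\big(\sqrt V-x_3\big)_+^3-Z_2\sqrt V+x_3W.$$

*Outside a finite set of states, $\mathcal LF\le-\sqrt N$ for every action.*

**PROOF.** Write $F=\phi(V,x_3,Z_2)+x_3W$, where

$$\phi(v,a,z):=10v^2-(\sqrt v-a)_+^3-z\sqrt v .$$

The partial derivative with respect to $v$ is

$$\phi_v=20v-\frac{3(\sqrt v-a)_+^2+z}{2\sqrt v}.$$

On the region where $v$ is large, $a\ge0$ and $0\le z\le v$, we have $10v\le\phi_v\le20v$, and $\phi_v$ is Lipschitz in all three variables. The arguments of $\phi$ have bounded increments. Therefore

$$\mathcal LF=\phi_v\,\mathcal LV+\mathcal L_0\phi+\mathcal L(x_3W)+O(1),$$

where $\mathcal L_0$ is the generator applied with the first argument of $\phi$ held fixed. We estimate the three terms. By lemma 6.1,

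$$\phi_v\,\mathcal LV\le-10V\chi+O(N^{1/4}). \tag{6.4}$$

Put $y:=(\sqrt V-x_3)_+$, and hold $V$ fixed. A service of class 2 raises $x_3$ by one and changes $y^3$ by at least $-3y^2+3y-1$. A service of class 3 lowers $x_3$ by one and changes $y^3$ by at least $3y^2$. These services have rates $2u_2$ and $2u_3$. Using $u_2-u_3\le\chi$, $y^2\le V$ and $\mathcal LZ_2=1-2u_2$, we get

$$\mathcal L_0\phi\le6V\chi-6yu_2+2+(2u_2-1)\sqrt V. \tag{6.5}$$

Finally,

$$\mathcal L(x_3W)=4x_3-6x_3(u_3+u_4)+2W(u_2-u_3)+6u_3.$$

If $x_3>0$, then $u_3+u_4=1$. Also $W\le4N\le2V$. Hence

$$\mathcal L(x_3W)\le-2x_3+4V\chi+6. \tag{6.6}$$

When (6.4), (6.5) and (6.6) are added, the terms with $\chi$ cancel. Moreover $x_3+y\ge\sqrt V$, so that $2x_3+6yu_2\ge2u_2\sqrt V$. What remains is

$$\mathcal LF\le-\sqrt V+O(N^{1/4}).$$

Since $V\ge2N$, the lemma follows. □

**PROOF OF THEOREM 6.1(i).** For large $N$, the function $F$ lies between two positive multiples of $N^2$ and has increments $O(N)$. So $Y:=\sqrt{\max\{F,1\}}$ is of exact order $N$ and has bounded increments. By concavity of the square root and lemma 6.2,

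$$\mathcal LY\le\frac{\mathcal LF}{2Y}\le-cY^{-1/2}$$

outside a finite set. Put $m:=j+\frac32$. Taylor's formula gives, for large $N$,

$$\mathcal L(Y^m)\le mY^{m-1}\mathcal LY+O(Y^{m-2})\le-cN^{j}.$$

Thus there is a finite set $S_0$ such that, for all states and actions,

$$P^u(Y^m)\le Y^m-cN^j+K1_{S_0}.$$

Sum this inequality along the process up to time $\tau\wedge n$, and let $n\to\infty$. Under any decision rule we obtain

$$c\,\mathbb E_x^\pi\sum_{t<\tau}|X_t|^j\le Y(x)^m+K\,\mathbb E^\pi_x\sum_{t<\tau}1_{S_0}(X_t).$$

The last expectation is uniformly bounded by lemma 3.1(ii). This proves the stated inequality. The case $j=0$ gives positive recurrence. The stationary moments are finite by the usual formula for a cycle between two visits to the empty state. □

**REMARK 6.1.** The inequality of lemma 6.2 is affine in $u$. It therefore remains valid when a station divides its effort among its nonempty classes. By Dynkin's formula, the proof of (i) then applies in continuous time to every non-idling discipline which has no advance knowledge of arrival or service times. This includes first-come first-served, processor sharing and non-preemptive priorities. Since (6.1) has a single deterministic route, it belongs to the class of networks considered in [11].

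**REMARK 6.2.** In the network (6.1), every reward of polynomial growth has a finite total expectation, uniformly in the decision rule. Nevertheless, no weight bounded away from zero gives the contraction property assumed in [16]. By theorem 5.1 and remark 5.1, this cannot happen with fewer than three stations.
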